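# The Price of Fast Decoding in Sparse Recovery with Partial Support Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *sparse recovery with partial support knowledge* (SRPSK), a set $S$ of $s$ candidate coordinates is revealed after a vector $x\in\mathbb R^n$ has been measured. The decoder must match, up to a factor $1+\epsilon$, the $\ell_2$ error of the best $k$-sparse vector supported in $S$. Do Ba and Indyk showed that $O((k/\epsilon)\log(s/k))$ measurements suffice. Their decoder reads all of $S$, although ordinary sparse recovery can be decoded in time $(k/\epsilon)\log^{O(1)}n$.

We determine the cost of faster decoding when $S$ is given as a sorted list. Suppose that $s/k\ge(\epsilon^{-1}\log n)^8$ and $k\le t\le cs$, where $c$ is a small absolute constant. The optimal number of measurements for a decoder that probes the list $t$ times is

$$\Theta\left(\frac k\epsilon\left(\log\frac sk+\log\frac nk\cdot\frac{\log(s/t)}{\log(s/k)}\right)\right),$$

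and it is attained with decoding time $O(t+(k/\epsilon)\log^{O(1)}n)$. In this range, a speedup by any fixed power of $s/k$ therefore forfeits the whole asymptotic benefit of knowing $S$. The lower bound also allows an arbitrary index of $S$ whose length is a small constant times $s/t$ bits.

## 1 Introduction

A linear sketch represents a vector $x\in\mathbb R^n$ by $Ax$, where $A$ is a random $m\times n$ matrix. In $\ell_2/\ell_2$ sparse recovery, one uses the sketch to approximate $x$ almost as well as its $k$ largest coordinates do. For approximation factor $1+\epsilon$, this takes $O((k/\epsilon)\log(n/k))$ measurements [8], which is optimal unless $\epsilon$ is very small [14]. Fast decoding needs no additional measurements: the same bound is attained with decoding time $O((k/\epsilon)\log^2(n/k))$ [13].

Do Ba and Indyk [6] showed that side information shortens the sketch. In their problem, SRPSK, the decoder also receives a set $S$ of size $s$, unknown when the measurements were taken. It must output $\hat x$ with

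$$\|x-\hat x\|_p^p\le(1+\epsilon)\min_{\substack{k\text{-sparse }x'\\ \mathrm{supp}(x')\subseteq S}}\|x-x'\|_p^p. \tag{1}$$

For $p=2$ they use $O((k/\epsilon)\log(s/k))$ measurements and $O(s\log^2k+(k/\epsilon)\log^{O(1)}s)$ time. The term linear in $s$ comes from their modification of the sublinear-time scheme of [8], so one might hope to remove it with a better construction. We show that for a sorted list this is in general impossible.

**Results** Let the decoder access $S$ through $t$ adaptive rank and select probes, and define

$$M(t)=\frac k\epsilon\left(\log\frac sk+\log\frac nk\cdot\frac{\log(s/t)}{\log(s/k)}\right). \tag{2}$$

For $p=2$, $n/k\ge\epsilon^{-8}$ and $k\le t\le2^{-16}s$, we prove that $\Omega(M(t))$ measurements are necessary (Thm. 3). The matrix, the decoder's computation and the support of its output are unrestricted. Two consequences hold in this range:

- A scheme with $O((k/\epsilon)\log(s/k))$ measurements needs $t\ge s\cdot2^{-O(1+\log^2(s/k)/\log(n/k))}$. This is $\Omega(s)$ when $\log(n/k)\ge\log^2(s/k)$.
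- A scheme with $t\le k(s/k)^{0.99}$ needs $\Omega((k/\epsilon)\log(n/k))$ measurements, as many as if $S$ were never revealed.

The bound survives if the decoder also gets an arbitrary $r$-bit index computed from $S$ and $A$, provided $(r+1)t\le2^{-16}s$. For constant $k$ and $\epsilon$, this condition cannot be relaxed by more than a factor $O(\log^3s)$ (Prop. 11).

When $s/k\ge(\epsilon^{-1}\log n)^8$ and $k\le t\le cs$, we match the lower bound with decoding time $O(t+(k/\epsilon)\log^{O(1)}n)$ (Thm. 9). We do not determine the tradeoff for smaller $s/k$, where the decoder of [6] already takes time $k(\epsilon^{-1}\log n)^{O(1)}$.

For outputs supported in $S$, small $\epsilon$ and large enough $n$, the lower bound extends to $p=1$ and to nonlinear sketches measured in bits (Thm. 5). For nonlinear sketches, it matters that the knowledge is *partial*. With suitable parameters, a binary vector with $k$ ones, all in $S$, can be recovered from $O(k\log\log n)$ bits with few probes. Adding $k$ ones outside $S$ raises the cost to $\Omega(k\log n)$ bits (Prop. 6 and the example after it).

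**Motivation** One application proposed in [6] is to decode a single sketch against many stored candidate sets, and there the decoding time is paid once per set. Rank and select probes capture the usual ways of searching an ordered set, including array access, membership, predecessor search and range counting.

We know of no earlier tradeoff between measurements and decoding time for SRPSK. The lower bounds of [6, 7, 14] concern sketch length alone, as do those of [1] for norms of subsets chosen at query time. Goswami et al. [9] show that a filter answering interval queries needs more space than one answering point queries. That result is related in spirit, but it does not bound the number of probes to a second set.

**Our techniques** For the *lower bound*, write the position of a large coefficient as a string of $D\approx\log(n/k)/\log(s/k)$ digits. We surround it by about $s/k$ decoys that agree with it before a random digit $j$, take all other values at digit $j$, and are random afterwards. Reading a decoy says essentially nothing about where to look next. The decoder must therefore narrow digit $j$ to about $t/k$ values from the sketch alone, which takes $\Omega(\log(s/t))$ bits of information. The sketch does not depend on $j$, so it pays this price $D$ times. This last step is the chain rule argument associated with augmented indexing and round elimination [12]. We handle the index by playing many instances on one table, a method [10, 3] for proving bounds like Yao's for inversion with advice [16].

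Passing from one coefficient to $k$ needs care, since Prop. 6 shows that the costs need not add up. We bound the information about each coefficient *given the other $k-1$*. Noise keeps this quantity small. We use Gaussian noise as in [14], or additional spikes, arranged for $p=1$ in geometric layers as in [7, 6].

For the *upper bound*, we cut $S$ into small intervals, test each interval once, and read only those that pass. Hierarchies of hashed intervals go back to [5]. From [13] we take the use of Gaussian multipliers, which makes the probability of losing a coefficient decrease with its magnitude.

## 2 Preliminaries

Logarithms are base 2, $[n]=\{1,\dots,n\}$, and $e_i$ is the $i$th unit vector. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. The vectors $x_k$ and $x_{S,k}$ keep the $k$ entries of largest magnitude of $x$ and $x_S$, respectively.

A solution to $\mathrm{SRPSK}_p$, for $k\le s\le n$ and $0<\epsilon<1$, consists of a random matrix $A$ and a decoder that knows $A$. For every fixed $x$ and $S$ with $|S|=s$, the decoder must satisfy (1) with probability at least $3/4$. We call $A$ together with the decoder's randomness the *coins*.

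A *probe* returns either $\mathrm{rank}(i)=|S\cap[i]|$ or $\mathrm{select}(\ell)$, the $\ell$th smallest element of $S$. An *$r$-bit index* is any $r$-bit function of $S$ and the coins, and the decoder reads it for free. By relabeling coordinates, our lower bounds apply to every ordering of $[n]$ chosen independently of the coins. Running times assume unit-cost real arithmetic and constant-time access to the random hash values defining $A$.

We use two standard facts. The first is Fano's inequality for lists. If $J$ is uniform in $[\sigma]$ and $\Lambda(Y)$ is a list of at most $\ell<\sigma$ values, then

$$\Pr[J\in\Lambda(Y)]\le\frac{I(J;Y)+1}{\log(\sigma/\ell)}. \tag{3}$$

The second is the capacity bound for Gaussian channels. If $V\in\mathbb R^m$ and $\nu\sim N(0,vI_m)$ are independent, then

$$I(V;V+\nu)\le\frac m2\log\left(1+\frac{\mathbb E\|V\|_2^2}{mv}\right)\le\frac{\mathbb E\|V\|_2^2}{v}. \tag{4}$$

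## 3 Lower bounds

We begin with a game for a single coefficient. Fix integers $\sigma\ge2$ and $D\ge1$, and a channel that turns a string $U\in[\sigma]^D$ into an observation $Y$. Let $\beta=I(U;Y)$ for uniform $U$.

1. Draw $j\in[D]$ uniformly. Then draw $\pi\in[\sigma]^{j-1}$ and $F_1,\dots,F_\sigma\in[\sigma]^{D-j}$ uniformly and independently. The table $T$ has cells $T_a=(\pi,a,F_a)$ for $a\in[\sigma]$.
2. Draw $J\in[\sigma]$ uniformly, set $U=T_J$, and pass $U$ through the channel to get $Y$.
3. A deterministic player, Bob, receives $j$, $\pi$, $Y$ and an $r$-bit string $Z=Z(j,T)$. He reads at most $\tau$ cells adaptively, and wins if he outputs $U$.

Note that $U$ is uniform and independent of $j$.

**Lemma 1.** *If $\tau+1<\sigma$, then for every integer $g\ge1$, Bob wins with probability at most*

$$\frac{\beta/D+1}{\log(\sigma/(\tau+1))}+\frac{g(\tau+1)}{\sigma}+\sqrt{\frac r{2g}}. \tag{5}$$

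*Even if he reads the whole table, he wins with probability at most $(\beta+1)/\log\sigma$.*

*Proof.* Since $(j,T,J)\to U\to Y$ is a Markov chain, $I(J;Y\mid j,T)\le\beta$. The second claim follows from (3).

For the first claim, let $\alpha(j,\pi)$ be the supremum of the probability, given $U_{<j}=\pi$, that a list of $\tau+1$ digits computed from $Y$ contains $U_j$. The chain rule gives $\sum_jI(U_j;Y\mid U_{<j})=\beta$. By (3), $\mathbb E\,\alpha(j,\pi)$ is at most the first term of (5).

Fix $j$ and $\pi$, and write $\alpha=\alpha(j,\pi)$. Play $g$ rounds on the same random table, with a fresh $J$ and $Y$ in each round. For $z\in\{0,1\}^r$, let $X_z$ be the number of rounds Bob wins when he is always handed $z$ in place of $Z$.

Fix $z$. After each round, expose $J$, $Y$, the cell $T_J$ and all cells Bob read. Before any round, the set $Q$ of exposed addresses has size at most $g(\tau+1)$. Conditioned on the history, the suffixes $F_a$ with $a\notin Q$ are still independent and uniform.

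We may therefore generate the next round as follows. Draw $(U,Y)$ from its law given $U_{<j}=\pi$, and put $J=U_j$. Independently, draw a table $T^\circ$ that agrees with the history on $Q$ and has fresh suffixes elsewhere. The event $J\in Q$ has probability $|Q|/\sigma$. Outside this event, replacing cell $J$ of $T^\circ$ by $U$ gives a table $T$ with the correct joint law.

Run Bob on $z$, $Y$ and $T^\circ$. Let $\Lambda$ consist of the addresses he reads and the $j$th digit of his answer. If $J\notin Q\cup\Lambda$, then his run on $T$ is identical and his answer is wrong. Since $T^\circ$ is independent of $(U,Y)$, we have $\Pr[J\in\Lambda]\le\alpha$. Thus, whatever the history, he wins the round with probability at most

$$\alpha^+=\alpha+g(\tau+1)/\sigma.$$

Applying Hoeffding's lemma round by round gives $\mathbb E\,e^{\lambda(X_z-g\alpha^+)}\le e^{\lambda^2g/8}$ for all $\lambda>0$. Summing over $z$ and using Jensen's inequality,

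$$\mathbb E\max_zX_z\le g\alpha^++\inf_{\lambda>0}\left(\frac{r\ln2}{\lambda}+\frac{\lambda g}8\right)\le g\alpha^++\sqrt{gr/2}.$$

The string $Z$ depends only on the table, so $\mathbb EX_Z$ is $g$ times Bob's winning probability given $j,\pi$. Dividing by $g$ and averaging over $j,\pi$ proves (5). □

We now construct the hard sets. Let $\sigma=\lfloor s/k\rfloor$. A *block* is an interval of $\sigma^D$ coordinates, identified with $[\sigma]^D$ in lexicographic order. Fix $k$ disjoint blocks, and $s-k\sigma<k$ padding coordinates outside them.

Let $U_1,\dots,U_k$ be independent, with $U_b$ uniform in block $b$. Let $\Xi$ be a random variable independent of them, and let $Y$ be any observation jointly distributed with $\Xi,U_1,\dots,U_k$. Independently of all these, draw a uniform $j\in[D]$ and independent uniform strings $G_{b,a}\in[\sigma]^D$.

For each $b$, define a table $T^b$ of $\sigma$ positions in block $b$. Cell $a$ agrees with $U_b$ in the first $j-1$ digits and has $j$th digit $a$. It takes its remaining digits from $U_b$ if $a$ is the $j$th digit of $U_b$, and from $G_{b,a}$ otherwise. Let $S$ be the union of the tables and the padding. Then $|S|=s$, and $S$ contains every $U_b$. We write $U_{-b}$ for the positions other than $U_b$.

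**Lemma 2.** *Let $t\ge k$ and $(r+1)t\le2^{-16}s$. Suppose a deterministic algorithm receives $\Xi$, $Y$ and an $r$-bit function of $(\Xi,S)$, and makes at most $t$ probes. Suppose it outputs guesses $\hat U_1,\dots,\hat U_k$, of which at least $k/2$ are correct in expectation. Then*

$$\bar\beta:=\frac1k\sum_{b=1}^kI(U_b;Y\mid U_{-b},\Xi)\ \ge\ \max\left\{\frac14\log\frac sk,\ \frac D9\log\frac st\right\}. \tag{6}$$

*Proof.* Given $j$ and the common prefix of each table, a probe can be answered by reading at most one cell of one table. Indeed, a select probe names a cell or a padding coordinate. A probe $\mathrm{rank}(i)$ needs a cell only if $i$ lies in a block and has that table's prefix, and then the address is the $j$th digit of $i$.

Let $t_b$ be the number of cells read from $T^b$, so $\sum_bt_b\le t$. Put $\tau=\lfloor8t/k\rfloor$. At most $k/8$ blocks have $t_b>\tau$. Hence, for a uniformly random $b$, we have $\hat U_b=U_b$ and $t_b\le\tau$ with probability at least $3/8$.

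Fix $b$, and condition on $\Xi$, $U_{-b}$ and all $G_{b',a}$ with $b'\ne b$. What remains is the game of Lem. 1 on $T^b$. Bob can construct the other tables from $j$, and the index is a function of $(j,T^b)$. He simulates the algorithm and gives up if it needs more than $\tau$ cells of $T^b$. The channel is the conditional law of $Y$ given $U_b$. Its mutual information, averaged over $b$ and the conditioning, is $\bar\beta$.

We have $(\tau+1)/\sigma\le18t/s$. With $g=128(r+1)$, each of the last two terms of (5) is at most $1/16$. Since (5) is affine in $\beta$, averaging gives

$$\frac38\le\frac{\bar\beta/D+1}{\log(s/(18t))}+\frac18.$$

As $\log(s/t)\ge16$, this implies $\bar\beta\ge(D/9)\log(s/t)$. The same simulation without a limit on reads gives $\bar\beta\ge\frac12\log\sigma-1\ge\frac14\log(s/k)$. □

To turn a recovered vector $\hat x$ into guesses, let $\hat U_b$ be the position of a largest entry of $\hat x$ in block $b$. If $\hat U_b\ne U_b$, then for every $\lambda>0$, the restriction $\hat x^b$ of $\hat x$ to that block satisfies

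$$\|\hat x^b-\lambda e_{U_b}\|_1\ge\lambda,\qquad\|\hat x^b-\lambda e_{U_b}\|_2^2\ge\lambda^2/2. \tag{7}$$

**Theorem 3.** *Let $n/k\ge\epsilon^{-8}$, $t\ge k$ and $(r+1)t\le2^{-16}s$. Every solution to $\mathrm{SRPSK}_2$ with at most $t$ probes and an $r$-bit index uses $m=\Omega(M(t))$ measurements.*

*Proof.* Choose the largest $D$ with $k\sigma^D+(s-k\sigma)\le n$, and put $N=\sigma^D$ and $n'=kN$. Then $D\ge1$ and $N^2\ge\sigma^{D+1}\ge n/(2k)$. In particular, $D=\Omega(\log(n/k)/\log(s/k))$. Let the $k$ blocks partition $[n']$.

The assumption on $n/k$ gives $\epsilon n'\ge(k/\epsilon)(n/k)^{1/4}/\sqrt2$. This is at least 1, and it is $\Omega(M(t))$ because $M(t)\le2(k/\epsilon)\log(n/k)$. We may therefore assume $m<\epsilon n'$, so that $m+1\le2\epsilon n'$.

Let $x=x^*+\nu$, where $x^*=\sum_be_{U_b}$. The noise $\nu$ has independent $N(0,v)$ entries on $[n']$, with $v=1/(80\epsilon N)$, and is zero elsewhere. Take $\Xi$ to be the coins and $Y=Ax$.

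We first bound the information. Let $P$ be the orthogonal projection in $\mathbb R^{n'}$ onto the row space of the first $n'$ columns of $A$. Given $\Xi$ and $U_{-b}$, observing $Y$ is equivalent to observing $Pe_{U_b}+P\nu$. Also, $\sum_b\mathbb E\|Pe_{U_b}\|_2^2=\mathbb E\,\mathrm{tr}(P)/N\le m/N$. By (4),

$$\bar\beta\le\frac{m}{kNv}=\frac{80\epsilon m}{k}. \tag{8}$$

Next we show that the decoder finds half of the spikes. Write $\Delta=x^*-\hat x=\|\Delta\|_2\,u$, where $u$ is a unit vector, or zero if $\Delta=0$. When the decoder succeeds, $\|\nu+\Delta\|_2^2\le(1+\epsilon)\|\nu\|_2^2$. Expanding the square and using $2|\langle\nu,\Delta\rangle|\le\frac12\|\Delta\|_2^2+2\langle\nu,u\rangle^2$ gives

$$\|\Delta\|_2^2\le2\epsilon\|\nu\|_2^2+4\langle\nu,u\rangle^2. \tag{9}$$

Given the coins, $u$ is a function of $x^*$, $S$ and $P\nu$. The centered Gaussian $\nu-P\nu$ is independent of these, so

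$$\mathbb E\langle\nu,u\rangle^2\le\mathbb E\|P\nu\|_2^2+v\le v(m+1).$$

The right side of (9) thus has expectation at most $10\epsilon vn'=k/8$.

By (7), a successful run makes at most $2\|\Delta\|_2^2$ wrong guesses. Successful runs therefore contribute at most $k/4$ wrong guesses in expectation, and failed runs at most another $k/4$. Lem. 2 applies, and (6) and (8) give the theorem. □

Spikes outside $S$ can play the role of the Gaussian noise, for the following reason.

**Lemma 4.** *Let $\Xi,U_1,\dots,U_K$ be independent, with $K\ge2k$. For every $Y$ there is a set $\mathcal B\subseteq[K]$ of size $k$ such that*

$$\frac1k\sum_{b\in\mathcal B}I(U_b;Y\mid U_{\mathcal B\setminus\{b\}},\Xi)\le\frac2K\,I(U_1,\dots,U_K;Y\mid\Xi).$$

*Proof.* Let $a_\ell$ be the average of $I(U_b;Y\mid U_F,\Xi)$ over sets $F$ of size $\ell-1$ and indices $b\notin F$. The chain rule, averaged over all orders, gives $\sum_{\ell=1}^Ka_\ell=I(U_1,\dots,U_K;Y\mid\Xi)$. By independence, $I(U_b;Y\mid U_F,\Xi)=I(U_b;Y,U_F\mid\Xi)$, so $a_\ell$ is nondecreasing in $\ell$. Hence $(K-k+1)a_k\le\sum_\ell a_\ell$. Finally, $a_k$ is the average over $\mathcal B$ of the left side of the claim. □

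**Theorem 5.** *Let $\epsilon\le1/32$, $\sqrt{n/k}\ge\max\{s/k,\ \epsilon^{-1}\log n\}$, $t\ge k$ and $(r+1)t\le2^{-16}s$. Consider decoders with at most $t$ probes and an $r$-bit index whose output is supported in $S$.*

*(i) Let $p\in\{1,2\}$, and replace $Ax$ by an arbitrary $m$-bit function of $x$ and shared randomness. Achieving (1) with probability $3/4$ requires $m=\Omega(M(t))$.*

*(ii) Solving $\mathrm{SRPSK}_1$ requires $m=\Omega(M(t))$ linear measurements.*

The $\ell_1$ lower bound proof in [6] also uses this restriction on the output. It cannot be dropped from (ii), since $O(\epsilon^{-1/2}\log^3(1/\epsilon)\,k\log n)$ measurements then suffice without any probes [14].

*Proof.* Let $K=\lfloor k/(16\epsilon)\rfloor\ge2k$ and $H=\lceil\log n\rceil$. Choose the largest $D$ with $\sigma^D\le\sqrt{n/k}$. Then $D\ge1$ and $D\ge\log(n/k)/(4\log(s/k))$. Since $KH+k\le k\sqrt{n/k}$, there is room for $KH$ blocks and the padding. Choose an independent uniform position in each block.

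For (i), let $x$ have ones at the positions chosen in $K$ of the blocks. Let $Y$ be the message and $\Xi$ the coins. Lem. 4 gives a set $\mathcal B$ of $k$ blocks with $\bar\beta\le2m/K$. Build $S$ on these blocks, and put $x^*=\sum_{b\in\mathcal B}e_{U_b}$. Since $\hat x$ is supported in $S$, success implies $\|x^*-\hat x\|_p^p\le\epsilon K$. By (7), the expected number of wrong guesses is at most $k/4+2\epsilon K\le k/2$. Now apply Lem. 2.

For (ii), arrange the blocks in $H$ layers of $K$ blocks each. At every chosen position of layer $h$, put a spike of height $2^h$. Let $x$ be the sum of these spikes and $\nu\sim N(0,n^{-4}I_n)$, and let $Y=Ax$. The spikes have total squared norm at most $4n^3$. By (4), given the coins, $Y$ carries at most $\frac m2\log(1+4n^7)\le4mH$ bits about their positions.

By the chain rule, there is a layer $h$ about which $Y$ carries at most $4m$ bits, given the coins and the positions in higher layers. Let $\Xi$ consist of these conditioning variables. Lem. 4 gives a set $\mathcal B$ of $k$ blocks in layer $h$ with $\bar\beta\le8m/K$. Both $h$ and $\mathcal B$ are fixed and do not depend on the outcome of the coins.

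Build $S$ on $\mathcal B$. Let $x'$ be $x$ with the spikes of the higher layers removed, and run the decoder on $Ax'$, which can be computed from $Y$ and $\Xi$. Put $x^*=2^h\sum_{b\in\mathcal B}e_{U_b}$, so that $x'_S=x^*+\nu_S$. Success implies

$$\|x'_{\bar S}\|_1+\|x'_S-\hat x\|_1\le(1+\epsilon)\left(\|x'_{\bar S}\|_1+\|\nu_S\|_1\right),$$

and hence $\|x^*-\hat x\|_1\le\epsilon2^{h+1}K+3\|\nu\|_1$. We have $\mathbb E\|\nu\|_1\le1/n$. By (7), the expected number of wrong guesses is at most $k/4+2\epsilon K+3/n\le k/2$. Lem. 2 completes the proof. □

The spikes outside $S$ are essential in (i). Without them, different coefficients can share the cost of the unknown digit $j$. We show this by combining random binning [15] with random delays.

**Proposition 6.** *Let $L=\lceil\log n\rceil$ and $s\ge2$. Suppose $x\in\{0,1\}^n$ has exactly $k$ ones, all in $S$. With shared randomness, there is a message of $O((k+L\log L)\log s)$ bits, computed without knowledge of $S$, from which $x$ can be recovered with probability $3/4$ using $O(kL)$ probes.*

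*Proof.* Write the positions as $L$-bit strings $u_1,\dots,u_k$. Let $N_{b,\ell}$ be the number of elements of $S$ that share the first $\ell$ bits of $u_b$. Give bit $\ell$ of $u_b$ the *cost* $\log(N_{b,\ell-1}/N_{b,\ell})\ge0$. The costs along each string sum to $\log s$.

Choose independent uniform delays $\delta_b\in\{0,\dots,L-1\}$, and assign bit $\ell$ of $u_b$ to round $\ell+\delta_b\in[2L]$. The total cost $X$ of a given round is a sum of $k$ independent terms in $[0,\log s]$, each of mean at most $(\log s)/L$. Thus $\mathbb E\,2^{X/\log s}\le(1+1/L)^k\le2^{2k/L}$. Except with probability $1/(16L)$, it follows that

$$X\le\Gamma:=(2k/L+\log(16L))\log s.$$

For each round, the message contains a random hash of that round's bits, of length $\lceil\Gamma+\log(16L)\rceil$.

Suppose the earlier rounds have been decoded correctly. With $O(k)$ rank probes, the decoder learns the cost of both possible values of every bit in the current round. The numbers $2^{-\mathrm{cost}}$ sum to one over all joint assignments to these bits, so at most $2^\Gamma$ assignments have cost at most $\Gamma$. The decoder picks one of them that matches the hash. A wrong one matches with probability at most $1/(16L)$. A union bound over the $2L$ rounds gives failure probability at most $1/4$. □

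For example, take $k=\lceil\log^2n\rceil$, $s=k^3$ and $\epsilon=1/32$. Prop. 6 uses $O(k\log\log n)$ bits and $O(k\log n)$ probes. With the same number of probes, Thm. 5(i) requires $\Omega(k\log n)$ bits. Its hard vectors are binary, with $k$ ones inside $S$ and $k$ outside.

## 4 Upper bounds

Our decoder shrinks $S$ to a short list and then calls the algorithm of Do Ba and Indyk [6, Thm. 9]. For a set of size $s\ge2k$, that algorithm achieves $\|x-\hat x\|_2\le(1+\epsilon)\|x-x_{S,k}\|_2$ with probability $3/4$. It uses $O((k/\epsilon)\log(s/k))$ measurements and $O(s\log^2(2k)+(k/\epsilon)\log^{O(1)}s)$ time. We raise its success probability by sketched regression, as in [4].

**Lemma 7.** *Let $2k\le s'\le n$. There is a sketch with $O((k/\epsilon)\log(s'/k))$ rows with the following property. For any fixed $x$ and any list $S'$ of at most $s'$ coordinates, one obtains*

$$\|x-\hat x\|_2^2\le(1+\epsilon/2)\|x-x_{S',k}\|_2^2$$

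*with probability $0.95$, in time $(s'+k/\epsilon)\log^{O(1)}s'$.*

*Proof.* Pad $S'$ to size $s'$, which can only decrease the right side. Run three independent copies of the algorithm with parameter $\epsilon/20$. With probability $63/64$, some output has squared error at most $(1+\epsilon/8)\|x-x_{S',k}\|_2^2$.

Let the columns of $Q$ be an orthonormal basis for the span of the three outputs, and put $e=x-QQ^Tx$. Let $\Phi$ be an independent Count-Sketch matrix [2] with $m_0=O(1/\epsilon)$ rows and one random sign per column. Output the vector $\hat x$ in the span that minimizes $\|\Phi(x-\hat x)\|_2$.

For fixed $u$ and $u'$, the product $\langle\Phi u,\Phi u'\rangle$ has mean $\langle u,u'\rangle$ and variance at most $2\|u\|_2^2\|u'\|_2^2/m_0$. For a suitable $m_0$, with probability $0.99$ we therefore have both $Q^T\Phi^T\Phi Q\succeq I/2$ and $\|Q^T\Phi^T\Phi e\|_2^2\le\epsilon\|e\|_2^2/32$. The normal equations then give

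$$\|x-\hat x\|_2^2=\|e\|_2^2+\|(Q^T\Phi^T\Phi Q)^{-1}Q^T\Phi^T\Phi e\|_2^2\le(1+\epsilon/8)\|e\|_2^2.$$

The lemma follows since $(1+\epsilon/8)^2\le1+\epsilon/2$. □

We next describe the test used to shrink $S$. Put

$$w=64\lceil2^{15}k/\epsilon\rceil,\qquad\eta=\|x-x_k\|_2,\qquad\mu=48\eta/\sqrt w.$$

The decoder does not need to know $\eta$ or $\mu$.

A *filter of depth $d$* for a partition of $[n]$ consists of $d$ independent repetitions of the following sketch. Hash the parts independently and uniformly into $w$ buckets, and draw independent standard Gaussians $g_1,\dots,g_n$. For each bucket, measure $\sum g_ix_i$ over the coordinates it contains. Call the $w/64$ buckets of largest magnitude *loud*, breaking ties arbitrarily. A part *passes* if its bucket is loud in at least $d/2$ repetitions.

The filter has $wd$ rows. Its loud buckets can be found in time $O(wd)$, after which testing a part takes time $O(d)$.

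**Lemma 8.** *A filter of depth $d$ has the following properties.*

*(a) If $x_i\ne0$, the part containing $i$ fails with probability at most $(\mu/|x_i|)^{d/2}$.*

*(b) Give the parts weights in $[0,1]$, fixed independently of the filter, with total $W$. The expected weight of the passing parts is at most $wd+2\cdot4^{-d}W$.*

*Proof.* For (a), consider one repetition. Let $\theta$ be the $(w/64)$th largest magnitude among the buckets not containing $i$. At least $w/64-k\ge w/128$ buckets have magnitude at least $\theta$ and contain none of the $k$ largest coordinates. The sum of squares over all buckets avoiding these coordinates has expectation at most $\eta^2$. Hence $\mathbb E\theta\le\eta\sqrt{128/w}\le\mu/4$.

If the bucket of $i$ is not loud, its magnitude is at most $\theta$. Condition on everything except $g_i$. Then $\theta$ is fixed and the bucket is Gaussian with standard deviation $|x_i|$, so this event has probability at most $\theta/|x_i|$. Its unconditional probability is thus some $q\le\mu/(4|x_i|)$. The part fails with probability at most $2^dq^{d/2}$, which proves (a).

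For (b), we consider all possible outcomes, as in the analysis of list-disjunct matrices [11]. Fix one of the at most $2^{wd}$ possible patterns of loud buckets. Against this pattern, the parts pass independently, each with probability at most $2^d64^{-d/2}=4^{-d}$. Since $2^a\le1+a$ for $a\in[0,1]$, the weight $X$ that passes satisfies $\mathbb E\,2^X\le\exp(4^{-d}W)$.

The actual passing weight $X^*$ is at most the maximum of $X$ over all patterns. Therefore $2^{\mathbb EX^*}\le\mathbb E\,2^{X^*}\le2^{wd}\exp(4^{-d}W)$, and (b) follows by taking logarithms. □

**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds whenever $s/k\ge(\epsilon^{-1}\log n)^8$ and $k\le t\le cs$. $\mathrm{SRPSK}_2$ can be solved without an index, using $O(M(t))$ measurements, at most $t$ probes and $O(t+(k/\epsilon)\log^{O(1)}n)$ time.*

*Proof.* Write $\rho=s/k$. If $t\le k\rho^{7/8}$, then $M(t)=\Omega((k/\epsilon)\log(n/k))$. In this case we ignore $S$ and use [13, Thm. 1.2]. It achieves error $(1+\epsilon/3)\|x-x_k\|_2$ with probability $9/10$, from $O((k/\epsilon)\log(n/k))$ measurements, in time $O((k/\epsilon)\log^2(n/k))$. This implies (1).

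Now assume $t>k\rho^{7/8}$. The algorithm has three stages, and all its sketches are independent.

*Stage 1: testing intervals.* Let

$$B=\lceil\rho^{1/8}\rceil,\qquad H=\lceil\log_B(n/k)\rceil,\qquad d=\lceil\log(s/t)\rceil,$$

where $d\ge4$ for small $c$. For $\ell=0,\dots,H$, partition $[n]$ into consecutive intervals of length $B^{H-\ell}$, the last possibly shorter. These intervals form a forest with at most $k$ roots and with singleton leaves. Apply a filter of depth $d$ to each level. Since $H+1=O(\log(n/k)/\log\rho)$, this takes $O(M(t))$ rows. Note also that $(H+1)d=O(\log n)$.

Call an interval *crowded* if it contains more than $\sqrt\rho$ elements of $S$. Two rank probes decide this. The decoder visits the roots and the children of every crowded interval. Call a visited interval *terminal* if it is not crowded. The terminal intervals partition $[n]$ and depend only on $S$. The decoder tests each of them with the filter of its level. It then uses select probes to read the set $S_1$ of elements of $S$ that lie in passing terminal intervals.

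Each level has at most $k\sqrt\rho$ crowded intervals, so $O(k\rho^{5/8}H)$ intervals are visited. Visiting and testing them takes $O(k\rho^{5/8}\log n)=O(k\rho^{3/4})$ probes and time.

Apply Lem. 8(b) at each level, giving a terminal interval $I$ weight $|S\cap I|/\sqrt\rho$ and all other intervals weight zero. This yields

$$\mathbb E|S_1|\le\sqrt\rho\,(H+1)wd+2\cdot4^{-d}s\le O(k\rho^{5/8})+2t^2/s.$$

The expected number of probes is thus $t\cdot O(\rho^{-1/8}+t/s)$. Since $1/\rho\le t/s\le c$, it is at most $t/50$ for small enough $c$.

*Stage 2: testing coordinates.* Let $V=\lceil\sqrt{\log\rho}\rceil$. For $\ell=1,\dots,V$, use a filter of depth $4\ell$ on the partition into singletons, and let $S_{\ell+1}$ consist of the elements of $S_\ell$ that pass. This takes $O(w\log\rho)$ rows and no probes. Lem. 8(b) gives $\mathbb E|S_{\ell+1}|\le2^{-7\ell}\,\mathbb E|S_\ell|+4\ell w$, so by induction

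$$\mathbb E|S_{\ell+1}|\le2^{-\ell^2}\,\mathbb E|S_1|+8\ell w.$$

The expected time is $O(\mathbb E|S_1|+wV^3)$. The final list $S'=S_{V+1}$ has expected size at most $k+8Vw$.

*Stage 3: recovery.* Apply Lem. 7 to $S'$ with $s'=\min\{s,\,50(k+8Vw)\}$. This takes $O((k/\epsilon)\log\rho)$ rows and $(k/\epsilon)\log^{O(1)}s$ time.

The decoder aborts if it would exceed $t$ probes, if $|S'|>s'$, or if the first two stages exceed 50 times the bound on their expected time. Each event has probability at most $1/50$. This gives the stated resource bounds.

It remains to bound the error, which we do for the process without aborts. Let $i\in\mathrm{supp}(x_{S,k})$ and $\gamma=\mu/|x_i|$. If $\gamma>1/2$, then $x_i^2\le4\mu^2$. Otherwise, since $i$ lies in exactly one terminal interval, Lem. 8(a) gives

$$\Pr[i\notin S']\le\gamma^{d/2}+\sum_{\ell\ge1}\gamma^{2\ell}\le3\gamma^2.$$

In both cases $x_i^2\Pr[i\notin S']\le4\mu^2$, and so

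$$\mathbb E\sum_{i\in\mathrm{supp}(x_{S,k})\setminus S'}x_i^2\le4k\mu^2\le\frac{\epsilon\eta^2}{200}. \tag{10}$$

Now $\eta\le\|x-x_{S,k}\|_2$. By Markov's inequality, with probability at least $49/50$,

$$\|x-x_{S',k}\|_2^2\le(1+\epsilon/4)\|x-x_{S,k}\|_2^2.$$

Together with Lem. 7 and $(1+\epsilon/2)(1+\epsilon/4)\le1+\epsilon$, this gives (1). The total failure probability is at most $4/50+0.05<1/4$. □

Only Stage 1 uses the assumption $s/k\ge(\epsilon^{-1}\log n)^8$. Skipping it and taking $S_1=S$ removes the factor $\log^2k$ from the running time of [6].

**Corollary 10.** *For all $s\ge2k$, $\mathrm{SRPSK}_2$ can be solved with $O((k/\epsilon)\log(s/k))$ measurements in time $O(s+(k/\epsilon)\log^{O(1)}s)$.*

The same filter shows that some limit on the index is needed in Thm. 3. The construction follows the interval forest of [13], applied to hashed coordinates.

**Proposition 11.** *Let $s\ge2k$. Given a suitable index of $O(s\log s)$ bits, $\mathrm{SRPSK}_2$ can be solved with $O((k/\epsilon)\log(s/k))$ measurements and $O((k/\epsilon)\log^2s)$ probes.*

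*Proof.* Let $\rho=s/k$, $B=\max\{2,\lceil\log\rho\rceil\}$, $H=\lceil\log_B\rho\rceil\le B$ and $d=4+2\lceil\log B\rceil$. Choose a uniformly random map $\varphi:[n]\to[k]\times[B]^H$. The prefixes of its values define a forest of partitions with $k$ roots. Use a filter of depth $d$ at each of the $H$ levels below the roots, for $O(w\log\rho)$ rows in total.

Starting from the roots, keep at each level the passing children of the nodes kept before. Since $2\cdot4^{-d}B\le1/2$, Lem. 8(b) shows by induction that at most $2wd$ nodes per level are kept in expectation. A coordinate with $\gamma=\mu/|x_i|\le1/2$ is lost with probability at most $H\gamma^{d/2}\le\gamma^2$. Hence (10) holds for the set $S'$ of elements of $S$ in kept leaves.

The index lists the pairs $(\varphi(i),\mathrm{rank}(i))$ for $i\in S$, so $S'$ can be read with $|S'|$ select probes. There are at least $s$ leaves, so with probability $49/50$ each contains $O(\log s)$ elements of $S$. With probability $49/50$, at most $100wd$ leaves are kept. When both events hold, $|S'|\le s'$ for some fixed $s'=\min\{s,O(wd\log s)\}$. The decoder aborts if $|S'|>s'$ and otherwise applies Lem. 7. The error analysis is that of Thm. 9. □

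Combining Thms. 3 and 9 gives the main result.

**Theorem 12.** *There is an absolute constant $c>0$ such that, whenever $s/k\ge(\epsilon^{-1}\log n)^8$ and $k\le t\le cs$, the minimum number of measurements for $\mathrm{SRPSK}_2$ with at most $t$ rank and select probes is*

$$\Theta\left(\frac k\epsilon\left(\log\frac sk+\log\frac nk\cdot\frac{\log(s/t)}{\log(s/k)}\right)\right).$$

*The same holds if the decoder also receives an $r$-bit index with $(r+1)t\le2^{-16}s$.*
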